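# The Damped Gauss–Newton Method for Overdetermined Second-Order Cone Complementarity Problems with Gaussian Data and a Planted Solution

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Fischer–Burmeister (FB) reformulation of the second-order cone complementarity problem when the dimension $m$ of the cone exceeds the number $n$ of unknowns. In this case even strong monotonicity does not exclude spurious local minimizers of the merit function. We prove that random data do exclude them. Fix any product of second-order cones and any complementary pair, and plant this pair as a solution of an affine problem with independent Gaussian coefficients. If $m\ge Cn$, then with probability at least $1-e^{-cm}$ the planted solution is the only stationary point of the FB merit function, and every element of the B-subdifferential at every point has full column rank. Here $C$ and $c$ are absolute constants. On the same event, the damped Gauss–Newton method of Pan and Chen converges to the solution from every starting point. It is eventually superlinear, and quadratic for suitable parameters, without strict complementarity. These conclusions survive small perturbations of the Jacobians, and so cover some strongly anti-monotone problems. The main tool is a lower bound, uniform in the cone dimension, for Gaussian averages of the Laplacian of the squared FB function.

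## 1 Introduction

Given continuously differentiable mappings $F,G:\mathbb R^n\to\mathbb R^m$, the second-order cone complementarity problem (SOCCP) asks for $\zeta\in\mathbb R^n$ with

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_q}$, $n_1+\cdots+n_q=m$, and

$$\mathcal K^l=\{x=(x_0,\bar x)\in\mathbb R\times\mathbb R^{l-1}\mid x_0\ge\|\bar x\|\}.$$

The FB function and its squared norm are

$$\phi(x,y)=(x^2+y^2)^{1/2}-x-y,\qquad \psi(x,y)=\tfrac12\|\phi(x,y)\|^2,$$

with powers taken in the Jordan algebra of $\mathcal K^l$. By [7], problem (1) is equivalent to $\Phi(\zeta)=0$, and hence to $\Psi(\zeta)=0$, where

$$\Phi(\zeta)=\big(\phi(F_i(\zeta),G_i(\zeta))\big)_{i=1}^q,\qquad \Psi(\zeta)=\tfrac12\|\Phi(\zeta)\|^2. \tag{2}$$

Chen and Tseng [5] proved that $\Psi$ is smooth and that its stationary points solve (1) under a monotonicity condition. Pan and Chen [11] weakened this to a Cartesian $P_0$ condition. They also proposed a damped Gauss–Newton method and proved superlinear convergence at strictly complementary solutions satisfying a Schur complement condition. Their problem and their algorithm allow $m\ne n$. However, their results on stationary points being solutions, on nonsingularity and on the convergence rate all assume $m=n$. For rectangular systems, Ye and Zhou [17] give conditions for local error bounds.

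This paper asks what the method does when $m>n$, which is the usual setting for a Gauss–Newton method.

The classical argument is then unavailable. It excludes nonzero pairs $(u,v)$ with $\nabla F\,u+\nabla G\,v=0$ in which each block either vanishes or has $\langle u_i,v_i\rangle>0$. If $m>n$, such a pair always exists, even with $u=v$. Moreover, Example 5.1 below is a solvable, strongly monotone problem with $m=2$ and $n=1$ whose merit function has a spurious local minimizer.

Typical problems behave much better. Fix $x^*,y^*\in\mathcal K$ with $\langle x^*,y^*\rangle=0$. Then draw $A,B\in\mathbb R^{m\times n}$ with independent $N(0,1/m)$ entries, and put

$$F(\zeta)=x^*+A(\zeta-\zeta^*),\qquad G(\zeta)=y^*+B(\zeta-\zeta^*). \tag{3}$$

We show that, if $m\ge Cn$, the following statements hold with probability at least $1-e^{-cm}$.

1. For all $\zeta$, we have $\langle\nabla\Psi(\zeta),\zeta-\zeta^*\rangle\ge\frac17\|\zeta-\zeta^*\|^2$ (Theorem 5.1).
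2. The singular values of every $W\in\partial_B\Phi(\zeta)$, at every $\zeta$, lie between two positive absolute constants (Theorem 4.1).
3. The damped Gauss–Newton method converges to $\zeta^*$ from every starting point. The convergence is linear from the first step and eventually superlinear (Theorems 6.1 and 6.2).

The constants $C$ and $c$ do not depend on the number or sizes of the cones, nor on $(x^*,y^*)$, which may be degenerate. The statements extend to nonlinear mappings whose Jacobians stay within a small absolute constant of $A$ and $B$. The order $m\asymp n$ is optimal, but our $C$ is large and we do not determine its best value. It is essential to our proof that $(x^*,y^*)$ is fixed before $A$ and $B$ are drawn. We know of no earlier result of this kind for the SOCCP, even when $\mathcal K$ is the nonnegative orthant.

The general strategy of combining an estimate in expectation with uniform concentration comes from statistical estimation; see [3, 10]. The closest results that we know concern phase retrieval [2, 8, 14]. Indeed, for the orthant with $F(\zeta)=(b+A\zeta)/2$ and $G(\zeta)=(b-A\zeta)/2$, problem (1) reads $|A\zeta|=b$, and $\Psi$ is a perturbed amplitude loss of the type studied in [2, 8]. That model is different from (3) and involves only scalar blocks.

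The new ingredient here is Proposition 3.1. Although $\psi$ is not subharmonic, the mean of its Laplacian under any isotropic Gaussian law centered at a complementary pair is at least $(3-2\sqrt2)\,l$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\succeq$ is the semidefinite order. We write $P=(F,G):\mathbb R^n\to\mathbb R^{2m}$, and $H\in\mathbb R^{2m\times n}$ is the matrix obtained by stacking $A$ on $B$. For $p=(x,y)\in\mathbb R^{2m}$ we put $p_i=(x_i,y_i)\in\mathbb R^{2n_i}$ and $\psi_{\mathcal K}(p)=\sum_i\psi(p_i)$, so that $\Psi=\psi_{\mathcal K}\circ P$. A pair $(x,y)$ is *complementary* if $x$ and $y$ lie in the cone and are orthogonal.

An event holds *with high probability* if there are absolute constants $C,c>0$ such that its probability is at least $1-e^{-cm}$ whenever $m\ge Cn$. An intersection of an absolutely bounded number of such events is again such an event.

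## 2 Preliminaries

This section collects the algebraic and probabilistic tools. The Jordan product on $\mathbb R^l$ is

$$x\circ y=(\langle x,y\rangle,\ x_0\bar y+y_0\bar x),$$

with identity $e=(1,0)$. The matrix $L_x$ defined by $L_xy=x\circ y$ is symmetric, and $\det(x)=x_0^2-\|\bar x\|^2$. The cone $\mathcal K^l$ is self-dual and consists of the squares. For $z\in\operatorname{int}\mathcal K^l$, the matrix $L_z$ is positive definite, $\|L_z\|\le2z_0$, and $L_z^{-1}e=z^{-1}$.

For $l\ge2$, a *Jordan frame* is a pair $c_1=\frac12(1,a)$, $c_2=\frac12(1,-a)$ with $\|a\|=1$. Every vector can be written as $\lambda_1c_1+\lambda_2c_2$ in some frame. It lies in $\mathcal K^l$ exactly when $\lambda_1,\lambda_2\ge0$.

**Property 2.1** Let $z\in\operatorname{int}\mathcal K^l$ and $x,y\in\mathbb R^l$.

(a) If $z^2-x^2-y^2\in\mathcal K^l$, then $L_z^2\succeq L_x^2+L_y^2$.

(b) If $z^2-x^2\in\mathcal K^l$, then $z\pm x\in\mathcal K^l$.

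(c) $L_z^{-1}$ maps $\mathcal K^l$ into itself.

Parts (a) and (b) are [7, Proposition 3.4]. Part (c) is clear for $l=1$. For $l\ge2$, let $u=\lambda_1c_1+\lambda_2c_2$ satisfy $z\circ u\in\mathcal K^l$. Then $0\le\langle z\circ u,c_j\rangle=\lambda_j\langle z,c_j\rangle$, so $\lambda_j\ge0$ for $j=1,2$.

The B-subdifferential $\partial_B\Phi(\zeta)$ is the set of limits of Jacobians of $\Phi$ at points of differentiability tending to $\zeta$. We use the following known facts.

**Property 2.2**

(a) $\psi$ is continuously differentiable [5, Proposition 2].

(b) $\phi$ is strongly semismooth [13]. In particular, it is directionally differentiable, and $V_tg\to\phi'(p;g)$ as $t\downarrow0$ whenever $V_t\in\partial_B\phi(p+tg)$.

(c) $\Phi$ is semismooth, and strongly so if $P'$ is locally Lipschitz [11, Proposition 4.1]. Thus, for $W\in\partial_B\Phi(\zeta+h)$, the vector $\Phi(\zeta+h)-\Phi(\zeta)-Wh$ is $o(\|h\|)$, respectively $O(\|h\|^2)$; see [12].

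By (a), the identity $\nabla\Psi=(\Phi')^T\Phi$ passes to limits. Hence $\nabla\Psi(\zeta)=W^T\Phi(\zeta)$ for all $W\in\partial_B\Phi(\zeta)$. Also, $\nabla\psi$ is positively homogeneous of degree one and vanishes at complementary pairs.

We need three standard Gaussian facts.

- If $f$ is Lipschitz and $g\sim N(0,\tau^2I)$, then $\mathbb E[g_jf(g)]=\tau^2\,\mathbb E[\partial_jf(g)]$ (integration by parts).
- If $f$ is $L$-Lipschitz and $g\sim N(0,I/m)$, then each tail of $f(g)-\mathbb Ef(g)$ at level $t$ has probability at most $\exp(-mt^2/(2L^2))$ [1, Theorem 5.6].
- $\mathbb P(\|H\|>\sqrt2+\sqrt{n/m}+t)\le\exp(-mt^2/2)$ [6, Theorem II.13].

They give the following uniform estimate by a routine net argument.

**Lemma 2.1** *Let $Y:\mathbb R^{2m}\to\mathbb R$ be a deterministic function with $Y(0)=0$ and*

$$|Y(g)-Y(g')|\le9(\|g\|+\|g'\|)\|g-g'\|. \tag{4}$$

*Let $g\sim N(0,I/m)$ and $\varepsilon\in(0,1)$. There are $C,c>0$, depending only on $\varepsilon$, such that for $m\ge Cn$, with probability at least $1-e^{-cm}$,*

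$$\|H\|\le2\qquad\text{and}\qquad Y(Hh)\ge\mathbb EY(g)-\varepsilon\quad\text{whenever }\|h\|=1.$$

*Proof* Let $\widetilde Y$ be the composition of $Y$ with the projection onto the ball of radius $2$. It is $36$-Lipschitz. It agrees with $Y$ on that ball, and $|Y(g)-\widetilde Y(g)|\le18\|g\|^2$ everywhere. We have $\mathbb E\|g\|^4\le8$ and $\mathbb P(\|g\|>2)\le\exp(-m(2-\sqrt2)^2/2)$. By the Cauchy–Schwarz inequality, $|\mathbb EY-\mathbb E\widetilde Y|\le\varepsilon/3$ once $m$ is large in terms of $\varepsilon$.

Take an $(\varepsilon/216)$-net of the unit sphere of $\mathbb R^n$ with at most $(648/\varepsilon)^n$ points. For each unit vector $h$, the vector $Hh$ has the law of $g$. Therefore $\widetilde Y(Hh)\ge\mathbb E\widetilde Y-\varepsilon/3$ holds on the whole net, except with probability at most

$$(648/\varepsilon)^n\exp\big(-m\varepsilon^2/(18\cdot36^2)\big).$$

If $m\ge16n$, then $\|H\|\le2$ except with probability at most $e^{-m/32}$. When $\|H\|\le2$, we have $Y(Hh)=\widetilde Y(Hh)$ for unit $h$. By (4), replacing $h$ by a nearest net point then changes this value by at most $72\cdot\varepsilon/216=\varepsilon/3$. Taking $C$ large gives the result. □

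## 3 The Laplacian of the Squared FB Function

In this section we work with a single cone $\mathcal K^l$ and prove the main Gaussian estimate. Three lemmas prepare for it.

Put $\kappa=\sqrt2-1$ and $z=z(p)=(x^2+y^2)^{1/2}$ for $p=(x,y)$. Call $p$ *regular* if $x^2+y^2\in\operatorname{int}\mathcal K^l$. The other points form the zero set of the nonzero polynomial $\det(x^2+y^2)$, and hence a null set. Near a regular point $z$ is infinitely differentiable, and we define

$$D=z'(p)=L_z^{-1}[\,L_x\ \ L_y\,],\qquad J=[\,I\ \ I\,],\qquad \omega=L_z^{-1}\phi(p)=e-L_z^{-1}(x+y).$$

Thus $\phi'(p)=D-J$.

The Lipschitz continuity of $\nabla\psi$ in the next lemma is due to Chen, Sun and Sun [4]. We include a proof because we need a constant that is independent of $l$.

**Lemma 3.1** *At every regular point the following hold.*

(a) *$DD^T\preceq I$. The vectors $\omega+\kappa e$ and $(1+\sqrt2)e-\omega$ lie in $\mathcal K^l$.*

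(b) *The vectors $e-x\circ z^{-1}$ and $e-y\circ z^{-1}$ lie in $\mathcal K^l$.*

(c) *For $g=(u,v)$,*

$$\psi''(p)[g,g]=\|(D-J)g\|^2+\langle\omega,\ u^2+v^2-(Dg)^2\rangle. \tag{5}$$

*Moreover, on all of $\mathbb R^{2l}$, the function $\phi$ is $(1+\sqrt2)$-Lipschitz and $\nabla\psi$ is $9$-Lipschitz.*

*Proof* (a) The first claim is Property 2.1(a). Since $2z^2-(x+y)^2=(x-y)^2$, Property 2.1(b) gives $\sqrt2z\mp(x+y)\in\mathcal K^l$. Now apply $L_z^{-1}$ and use Property 2.1(c).

(b) The vectors $x,y,z$ lie in the subalgebra spanned by $e$, $(0,\bar x)$ and $(0,\bar y)$. It embeds in the real symmetric $2\times2$ matrices through

$$(s_0,s_1,s_2)\mapsto\begin{pmatrix}s_0+s_1&s_2\\ s_2&s_0-s_1\end{pmatrix},$$

and the cone corresponds to the positive semidefinite matrices. The images satisfy $X^2\preceq Z^2$, so $\|XZ^{-1}\|\le1$. The image of $x\circ z^{-1}$ is the symmetric part of $XZ^{-1}$, which is therefore $\preceq I$. The same argument applies to $y$.

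(c) Differentiating $z^2=x^2+y^2$ twice gives $z\circ z''[g,g]=u^2+v^2-(Dg)^2$. Since $\phi''=z''$ and $L_z$ is symmetric, (5) follows.

By (a), $\|\phi'(p)\|\le1+\sqrt2$. Also $-\kappa s_0\le\langle\omega,s\rangle\le(1+\sqrt2)s_0$ for $s\in\mathcal K^l$. Applying this to $u^2+v^2$ and to $(Dg)^2$ in (5) gives

$$|\psi''(p)[g,g]|\le\big((1+\sqrt2)^2+2\sqrt2\big)\|g\|^2\le9\|g\|^2.$$

A segment with a regular endpoint contains only finitely many nonregular points. Since $\phi$ and $\nabla\psi$ are continuous, the Lipschitz bounds hold along such segments. By density they hold everywhere. □

**Lemma 3.2** *At every regular point, $\Delta\psi(p)\ge l\,(\kappa^2+\omega_0)$.*

*Proof* The square $s^2=(\|s\|^2,2s_0\bar s)$ depends linearly on $ss^T$. Write $s^2=Q(ss^T)$ with $Q$ linear. Then $Q(I)=le$, and the scalar part of $Q(S)$ is $\operatorname{tr}S$. If $S\succeq0$, then $Q(S)$ is a sum of squares and so lies in $\mathcal K^l$.

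Summing (5) over the standard basis of $\mathbb R^{2l}$ gives

$$\Delta\psi=\|D-J\|_F^2+\langle\omega,\,2le-Q(DD^T)\rangle=\|D-J\|_F^2+l\omega_0+\langle\omega,Q(I-DD^T)\rangle.$$

By Lemma 3.1(a) and self-duality, the last term is at least $-\kappa(l-\|D\|_F^2)$. Since $\|J\|_F^2=2l$,

$$\|D-J\|_F^2+\kappa\|D\|_F^2=\sqrt2\,\|D-J/\sqrt2\|_F^2+(2-\sqrt2)l\ge(2-\sqrt2)l.$$

The claim follows because $2-\sqrt2-\kappa=\kappa^2$. □

The scalar $\omega_0$ can be as small as $-\kappa$, so this bound is not always positive. The next lemma is where complementarity is used.

**Lemma 3.3** *If $p^*=(x^*,y^*)$ is complementary and $g\sim N(0,I_{2l})$, then $\mathbb E\,\omega_0(p^*+g)\ge0$.*

*Proof* The quantity $1-\omega_0=\langle e,L_z^{-1}(x+y)\rangle$ is the derivative of the scalar function $z_0$ in the direction $(e,e)$. We must show that its mean is at most $1$.

If $l=1$, this derivative is $x/z+y/z$. Each term is at most $1$. One of them has mean zero, because $x^*=0$ or $y^*=0$.

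Let $l\ge2$. Either one of $x^*,y^*$ is zero, or both lie on the boundary of the cone and their vector parts point in opposite directions. Hence there is a frame $c_{1,2}=\frac12(1,\pm a)$ in which

$$x^*=\alpha_1^*c_1+\alpha_2^*c_2,\qquad y^*=\beta_1^*c_1+\beta_2^*c_2,\qquad \alpha_j^*,\beta_j^*\ge0,\quad\alpha_j^*\beta_j^*=0.$$

Write $p=p^*+g=(x,y)$ as

$$x=\alpha_1c_1+\alpha_2c_2+(0,\xi),\qquad y=\beta_1c_1+\beta_2c_2+(0,\xi'),\qquad \xi,\xi'\perp a.$$

The variables $\alpha_j,\beta_j$ are independent normal variables with means $\alpha_j^*,\beta_j^*$ and variance $2$. In orthonormal coordinates on $a^\perp$, the matrix $\Xi=[\,\xi\ \ \xi'\,]$ is an independent standard Gaussian $(l-2)\times2$ matrix.

Since $e=c_1+c_2$, we have

$$1-\omega_0=\sum_{j=1}^2\Big(\frac{\partial z_0}{\partial\alpha_j}+\frac{\partial z_0}{\partial\beta_j}\Big). \tag{6}$$

Each of the four terms is at most $\frac12$. For example, Lemma 3.1(b) gives

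$$\frac{\partial z_0}{\partial\alpha_j}=\langle z^{-1},x\circ c_j\rangle=\langle x\circ z^{-1},c_j\rangle\le\langle e,c_j\rangle=\tfrac12.$$

For each $j$, at least one of $\alpha_j^*,\beta_j^*$ vanishes. It therefore suffices to show that the corresponding term of (6) has nonpositive mean. By symmetry we may assume $\beta_1^*=0$ and consider $\partial z_0/\partial\beta_1$.

Put $r_j=(\alpha_j,\beta_j)^T$ and $w_j=\|r_j\|^2+\|\Xi\|_F^2$. Direct multiplication gives

$$x^2+y^2=w_1c_1+w_2c_2+(0,\Xi(r_1+r_2)).$$

Consequently,

$$4z_0^2=w_1+w_2+2\sqrt{w_1w_2-\|\Xi(r_1+r_2)\|^2}. \tag{7}$$

The law of $\Xi$ is invariant under right multiplication by orthogonal $2\times2$ matrices. Thus the mean of $z_0$ over $\Xi$ depends only on $\|r_1\|$, $\|r_2\|$ and $\|r_1+r_2\|$. By (7), it is nonincreasing in the last of these.

Fix $\alpha_1,\alpha_2$ and denote this mean by $N(\beta_1,\beta_2)$. We obtain

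$$N(-s,-t)=N(s,t),\qquad N(s,t)\le N(-s,t)\quad\text{for }s,t\ge0.$$

Let $f$ be the $N(0,2)$ density. Integrating by parts and collecting the four quadrants gives

$$2\,\mathbb E\Big[\frac{\partial z_0}{\partial\beta_1}\,\Big|\,\alpha_1,\alpha_2\Big]=\int_0^\infty\!\!\int_0^\infty sf(s)\,\big[N(s,t)-N(-s,t)\big]\,\big[f(t-\beta_2^*)-f(t+\beta_2^*)\big]\,ds\,dt.$$

The first bracket is nonpositive. The second is nonnegative because $\beta_2^*\ge0$. Hence the integral is nonpositive, as required. □

**Proposition 3.1** *For every $l\ge1$, every complementary pair $p^*$ and $g\sim N(0,\tau^2I_{2l})$ with $\tau>0$,*

$$\mathbb E\langle\nabla\psi(p^*+g),g\rangle=\tau^2\,\mathbb E\,\Delta\psi(p^*+g)\ge(3-2\sqrt2)\,l\,\tau^2.$$

*Proof* The equality is integration by parts for the Lipschitz mapping $\nabla\psi$. The function $\omega_0$ is homogeneous of degree zero, and $p^*/\tau$ is complementary. Lemmas 3.2 and 3.3 therefore give the inequality, since $\kappa^2=3-2\sqrt2$. □

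**Remark 3.1** Complementarity cannot be dropped. At $p=(e,e)$ we have $D=J/\sqrt2$ and $\omega=-\kappa e$. Equality then holds in Lemma 3.2, and $\Delta\psi=(4-3\sqrt2)\,l<0$. So the expectation in Proposition 3.1 is negative for $p^*=(e,e)$ and small $\tau$.

## 4 Properties of the Operator Φ

In this section we bound the elements of $\partial_B\Phi$ from below. For $g\in\mathbb R^{2l}$ define

$$\theta(g)=\inf\{\|\phi'(p)g\|\mid p\text{ regular}\}.$$

For $g\in\mathbb R^{2m}$ put $\theta_{\mathcal K}(g)=\big(\sum_i\theta(g_i)^2\big)^{1/2}$. Both functions are positively homogeneous and $(1+\sqrt2)$-Lipschitz.

**Lemma 4.1** *There is an absolute constant $\gamma_0\in(0,1)$ such that $\mathbb E\,\theta(g)^2\ge\gamma_0l$ for every $l\ge1$ and $g\sim N(0,I_{2l})$.*

*Proof* Write $g=(u,v)$. Since $\|D\|\le1$, we have $\theta(g)\ge\|u+v\|-\|g\|$. The right side is positive on a nonempty open set. Hence $\mathbb E\,\theta(g)^2>0$ for each $l$, and it remains to consider $l\to\infty$.

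Let $p$ be regular, and put $a=z-x$ and $b=z-y$. By Property 2.1(b), we have $a,b\in\mathcal K^l$ and $a_0+b_0\ge(2-\sqrt2)z_0$. Moreover,

$$-L_z\phi'(p)g=a\circ u+b\circ v,$$

and the vector part of the right side is $a_0\bar u+b_0\bar v+u_0\bar a+v_0\bar b$. Using $\|\bar a\|\le a_0$, $\|\bar b\|\le b_0$ and $\|L_z\|\le2z_0$, we get

$$\theta(g)\ge\Big(1-\frac1{\sqrt2}\Big)\Big(\min_{0\le s\le1}\|s\bar u+(1-s)\bar v\|-\max\{|u_0|,|v_0|\}\Big).$$

By the law of large numbers, the second factor divided by $\sqrt l$ tends to $1/\sqrt2$ in probability. Thus $\liminf_{l\to\infty}\mathbb E\,\theta(g)^2/l>0$. □

From now on we fix the absolute constants

$$\gamma=\sqrt{\gamma_0/8},\qquad \eta=\gamma/6000.$$

We consider all mappings satisfying the following condition, which holds for (3).

**Condition G** The mapping $P=(F,G)$ is continuously differentiable, and $\|P'(\zeta)-H\|\le\eta$ for every $\zeta\in\mathbb R^n$.

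**Theorem 4.1** *With high probability, $\|H\|\le2$ and the following holds for every $P$ satisfying Condition G. For all $\zeta\in\mathbb R^n$ and $W\in\partial_B\Phi(\zeta)$,*

$$\gamma\|h\|\le\|Wh\|\le5\|h\|\qquad\text{for all }h\in\mathbb R^n. \tag{8}$$

*Proof* The function $Y=\theta_{\mathcal K}^2$ satisfies (4). By Lemma 4.1, its mean under $N(0,I/m)$ is at least $\gamma_0$. Lemma 2.1 with $\varepsilon=\gamma_0/2$ shows that, with high probability,

$$\|H\|\le2,\qquad \theta_{\mathcal K}(Hh)\ge2\gamma\|h\|\quad\text{for all }h.$$

Assume this event. The upper bound in (8) holds because $\Phi$ is Lipschitz with constant $(1+\sqrt2)(2+\eta)\le5$.

For the lower bound, we first note that $\|\phi'(p;g)\|\ge\theta(g)$ for all $p$ and $g$. To see this, apply Property 2.2(b) with each $V_t$ chosen as a limit of Jacobians at regular points. If $\Phi$ is differentiable at $\zeta$, the $i$th block of $\Phi'(\zeta)h$ is $\phi'\big(P(\zeta)_i;(P'(\zeta)h)_i\big)$. Hence

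$$\|\Phi'(\zeta)h\|\ge\theta_{\mathcal K}(P'(\zeta)h)\ge\big(2\gamma-(1+\sqrt2)\eta\big)\|h\|\ge\gamma\|h\|.$$

This inequality passes to limits of Jacobians. □

## 5 Properties of the Merit Function Ψ

This section treats stationary points and coerciveness. We begin by showing that strong monotonicity is not enough when $m>n$.

**Example 5.1** Let $n=1$, $\mathcal K=\mathcal K^1\times\mathcal K^1$, and

$$F(\zeta)=(1-\zeta,\ \zeta/4),\qquad G(\zeta)=(\zeta,\ 8\zeta).$$

Then $\langle F(\zeta)-F(\xi),G(\zeta)-G(\xi)\rangle=(\zeta-\xi)^2$, and $\zeta=0$ is the only solution. Since $|\phi(a,b)|\le\min\{a,b\}$ for scalars $a,b\ge0$, we have $\Psi(1)\le1/32$. The first block alone gives

$$\Psi(\tfrac12)\ge\tfrac12\big(1-\tfrac1{\sqrt2}\big)^2>\tfrac1{32},\qquad \Psi(2)\ge\tfrac12(\sqrt5-1)^2>\tfrac1{32}.$$

Thus $\Psi$ has a local minimizer in $(\frac12,2)$, and it is not a solution.

To apply Proposition 3.1 to the random model, we must control all distances from the solution at once. The next lemma allows us to reduce these to a bounded number of ranges.

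**Lemma 5.1** *There is an absolute constant $N_0$ with the following property. For every $l\ge1$, every complementary pair $p$ and every $g\in\mathbb R^{2l}$, the function*

$$\chi(t)=\langle\nabla\psi(tp+g),g\rangle,\qquad t>0,$$

*is continuous and has total variation at most $18N_0\|g\|^2$.*

*Proof* Continuity follows from Property 2.2(a). Since $\nabla\psi(tp)=0$, Lemma 3.1 gives $|\chi(t)|\le9\|g\|^2$.

The value $\chi(t)$ is the derivative of $s\mapsto\psi(tp+sg)$ at $s=1$. The four vectors making up $p$ and $g$ lie in a subalgebra of dimension at most five. After an orthogonal change of the vector coordinates, and after deleting or adding zero coordinates, we may therefore assume $l=5$.

Now $\chi(t)$ is one fixed semialgebraic function of $(t,p,g)$. Consider the set of $(t,p,g)$ for which $\chi$ is neither constant nor strictly monotone in any neighborhood of $t$. This set is semialgebraic. By the monotonicity theorem its fibers over $(p,g)$ are finite, and by uniform finiteness their cardinalities are bounded [16, Chapter 3]. Hence $(0,\infty)$ splits into at most $N_0$ intervals on which $\chi$ is monotone. Each contributes at most $18\|g\|^2$ to the variation. □

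**Proposition 5.1** *Fix a complementary pair $p^*\in\mathcal K\times\mathcal K$. With high probability, $\|H\|\le2$ and*

$$\langle\nabla\psi_{\mathcal K}(p^*+Hh),Hh\rangle\ge0.15\,\|h\|^2\qquad\text{for all }h\in\mathbb R^n. \tag{9}$$

*Proof* For $t>0$ and $g\in\mathbb R^{2m}$, put $X(t,g)=\langle\nabla\psi_{\mathcal K}(tp^*+g),g\rangle$. The gradient $\nabla\psi_{\mathcal K}$ is $9$-Lipschitz and vanishes at $tp^*$. Hence each $X(t,\cdot)$ vanishes at $0$ and satisfies (4).

Let $g\sim N(0,I/m)$. Each block of $tp^*$ is complementary, so Proposition 3.1 gives

$$\mathbb EX(t,g)\ge3-2\sqrt2>0.17\qquad\text{for all }t>0. \tag{10}$$

Let $V(t)$ be the expected total variation of $X(\cdot,g)$ on $(0,t]$. By Lemma 5.1, applied to each block,

$$V(t)\le18N_0\,\mathbb E\|g\|^2=36N_0.$$

The variation function of a continuous function of bounded variation is continuous. By dominated convergence, $V$ is continuous and $V(0+)=0$.

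We can therefore divide $(0,\infty)$ into at most $3600N_0+1$ deterministic intervals $I_j$, on each of which $V$ increases by at most $0.01$. Define

$$Y_j(g)=\inf_{t\in I_j}X(t,g).$$

Each $Y_j$ vanishes at $0$ and satisfies (4). By (10) and the choice of the intervals, $\mathbb EY_j(g)\ge0.16$.

Apply Lemma 2.1 with $\varepsilon=0.01$ to each $Y_j$. With high probability, $X(t,Hh)\ge0.15$ for all $t>0$ and all unit vectors $h$. For $h\ne0$, homogeneity shows that the left side of (9) equals $\|h\|^2X\big(1/\|h\|,\,Hh/\|h\|\big)$. This proves (9). □

We now state the main result. The mapping $P$ and the point $\zeta^*$ in it may depend on $H$.

**Theorem 5.1** *Fix a complementary pair $p^*\in\mathcal K\times\mathcal K$. With high probability, the following statements hold for every $P$ satisfying Condition G and every $\zeta^*\in\mathbb R^n$.*

(a) *If $P(\zeta^*)=p^*$, then for all $\zeta$,*

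$$\langle\nabla\Psi(\zeta),\zeta-\zeta^*\rangle\ge\tfrac17\|\zeta-\zeta^*\|^2,\qquad \tfrac13\|\zeta-\zeta^*\|\le\|\Phi(\zeta)\|\le5\|\zeta-\zeta^*\|. \tag{11}$$

*In particular, $\Psi$ is coercive, and $\zeta^*$ is its only stationary point and the only solution of (1).*

(b) *In general, whether or not (1) is solvable, every stationary point $\zeta$ of $\Psi$ satisfies*

$$\|\zeta-\zeta^*\|\le133\,\|P(\zeta^*)-p^*\|.$$

*Proof* Assume the event of Proposition 5.1. Put $h=\zeta-\zeta^*$ and $\varepsilon=\|P(\zeta^*)-p^*\|$. By Condition G,

$$P(\zeta)=p^*+Hh+r,\qquad \|r\|\le\eta\|h\|+\varepsilon.$$

Since $\|\nabla\psi_{\mathcal K}(p^*+Hh)\|\le18\|h\|$ and $\|P'(\zeta)\|\le2+\eta$, we obtain

$$\begin{aligned}\langle\nabla\Psi(\zeta),h\rangle&=\langle\nabla\psi_{\mathcal K}(p^*+Hh+r),P'(\zeta)h\rangle\\&\ge0.15\|h\|^2-18\eta\|h\|^2-9(2+\eta)\|r\|\,\|h\|\\&\ge(0.15-37\eta)\|h\|^2-19\varepsilon\|h\|\\&\ge\tfrac17\|h\|^2-19\varepsilon\|h\|.\end{aligned}$$

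This proves (b) and the first inequality in (11). If $\varepsilon=0$, integration along the segment from $\zeta^*$ to $\zeta$ gives $\Psi(\zeta)\ge\|h\|^2/14$, and hence $\|\Phi(\zeta)\|\ge\|h\|/3$. The upper bound holds because $\Phi$ is $5$-Lipschitz. □

**Remark 5.1** The theorem includes strongly anti-monotone problems. In (3), replace $B$ by $B-\frac\eta2A$. Condition G holds when $\|H\|\le2$. Apply Lemma 2.1 to $Y(u,v)=\frac\eta2\|u\|^2-\langle u,v\rangle$ with $\varepsilon=\eta/4$. With high probability,

$$\langle F(\zeta)-F(\xi),G(\zeta)-G(\xi)\rangle\le-\tfrac\eta4\|\zeta-\xi\|^2\qquad\text{for all }\zeta,\xi.$$

Nevertheless $\Psi$ has no spurious stationary point. This should be compared with Example 5.1.

**Remark 5.2** The requirement $m\ge Cn$ has the right order. Suppose that $m<n$, $x^*\in\operatorname{int}\mathcal K$ and $y^*=0$ in (3). Then every point of $\zeta^*+\ker B$ near $\zeta^*$ is a solution, so Theorem 5.1(a) fails.

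## 6 The Damped Gauss–Newton Method

We apply the preceding results to the method of [11, Algorithm 6.1], which follows Sun and Womersley [15]. We also allow the regularization to vanish, as it does in the computations reported in [11].

**Algorithm 6.1**

**Step 0.** Fix $\zeta^0\in\mathbb R^n$, $\rho\in(0,1)$, $\sigma\in(0,\frac12)$, $\bar\mu\ge0$ and $\nu>0$. Let $k=0$.

**Step 1.** Stop if $\nabla\Psi(\zeta^k)=0$.

**Step 2.** Take any $W_k\in\partial_B\Phi(\zeta^k)$, put $\mu_k=\bar\mu\|\Phi(\zeta^k)\|^\nu$, and solve

$$(W_k^TW_k+\mu_kI)\,d^k=-\nabla\Psi(\zeta^k).$$

**Step 3.** Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ such that

$$\Psi(\zeta^k+td^k)\le\Psi(\zeta^k)+\sigma t\,\nabla\Psi(\zeta^k)^Td^k.$$

**Step 4.** Put $\zeta^{k+1}=\zeta^k+t_kd^k$, increase $k$ by one, and return to Step 1.

Fix a complementary pair $p^*$, and let $\mathcal E$ be the intersection of the events in Theorems 4.1 and 5.1. It holds with high probability.

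**Theorem 6.1** *On $\mathcal E$, let $P$ satisfy Condition G and $P(\zeta^*)=p^*$. For every starting point, Algorithm 6.1 is well defined and*

$$\Psi(\zeta^{k+1})\le\Big(1-\frac{c_0\sigma\rho}{1+\mu_0}\Big)\Psi(\zeta^k), \tag{12}$$

*where $c_0>0$ is an absolute constant. The iterates either stop at $\zeta^*$ or converge to it R-linearly.*

*Proof* We omit the index $k$. Put $h=\zeta-\zeta^*$, $M=W^TW+\mu I$ and $\delta=-\nabla\Psi(\zeta)^Td$. By (8),

$$(\gamma^2+\mu)I\preceq M\preceq(25+\mu)I.$$

Thus $d$ is well defined, and

$$\|d\|^2\le\frac\delta{\gamma^2+\mu},\qquad \|\nabla\Psi(\zeta)\|^2\le(25+\mu)\delta,\qquad \|\nabla\Psi(\zeta)\|\,\|d\|\le\frac{5\delta}\gamma. \tag{13}$$

By (11), $\|h\|\le7\|\nabla\Psi(\zeta)\|$. It follows that

$$\Psi(\zeta)\le613\,\|\nabla\Psi(\zeta)\|^2,\qquad \|\nabla\psi_{\mathcal K}(P(\zeta))\|\le9(2+\eta)\|h\|\le127\,\|\nabla\Psi(\zeta)\|. \tag{14}$$

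By Condition G, the increment $P(\zeta+td)-P(\zeta)$ has norm at most $(2+\eta)t\|d\|$. It differs from $tP'(\zeta)d$ by at most $2\eta t\|d\|$. Since $\nabla\psi_{\mathcal K}$ is $9$-Lipschitz, (13) and (14) give

$$\begin{aligned}\Psi(\zeta+td)&\le\Psi(\zeta)-t\delta+254\,\eta t\,\|\nabla\Psi(\zeta)\|\,\|d\|+19t^2\|d\|^2\\&\le\Psi(\zeta)-t\delta\Big(\frac34-\frac{19t}{\gamma^2}\Big).\end{aligned}$$

The test in Step 3 therefore holds for all $t\le\gamma^2/76$, so $t_k\ge\rho\gamma^2/76$.

The merit values decrease, and hence $\mu_k\le\mu_0$. By (13) and (14), $\delta\ge\Psi(\zeta)/(613(25+\mu_0))$. This proves (12) with $c_0=\gamma^2/(76\cdot613\cdot25)$. The last assertion follows from (11). □

**Theorem 6.2** *Under the assumptions of Theorem 6.1, suppose that the algorithm does not stop. Then $t_k=1$ for all large $k$, and $\zeta^k\to\zeta^*$ Q-superlinearly. If $P'$ is locally Lipschitz and either $\nu\ge1$ or $\bar\mu=0$, the convergence is Q-quadratic.*

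*Proof* Put $h^k=\zeta^k-\zeta^*$ and $M_k=W_k^TW_k+\mu_kI$. Since $\nabla\Psi(\zeta^k)=W_k^T\Phi(\zeta^k)$,

$$h^k+d^k=M_k^{-1}\Big(W_k^T\big(W_kh^k-\Phi(\zeta^k)\big)+\mu_kh^k\Big).$$

By (8), (11) and Property 2.2(c), the right side is $o(\|h^k\|)$. Under the additional assumptions it is $O(\|h^k\|^2)$.

It follows from (11) that $\Psi(\zeta^k+d^k)=o(\Psi(\zeta^k))$. Also $W_kM_k^{-1}W_k^T\preceq I$, so

$$-\nabla\Psi(\zeta^k)^Td^k\le2\Psi(\zeta^k).$$

The unit step is therefore accepted as soon as $\Psi(\zeta^k+d^k)\le(1-2\sigma)\Psi(\zeta^k)$. This holds for all large $k$, and the stated rates follow. □

**Corollary 6.1** *Consider the affine problem (3) for a fixed complementary pair. With high probability, Algorithm 6.1 with $\bar\mu=0$ has the following properties for every starting point. For each $\varepsilon\in(0,\frac12)$, it reaches $\|\zeta^k-\zeta^*\|\le\varepsilon\|\zeta^0-\zeta^*\|$ within $O\big((\sigma\rho)^{-1}\log(1/\varepsilon)\big)$ iterations, with an absolute implied constant. It either stops at $\zeta^*$ or converges to it Q-quadratically.*

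*Proof* Combine (11), (12) and Theorem 6.2. □

## 7 Conclusions

For $m>n$, strong monotonicity does not prevent the FB merit function from having spurious local minimizers. For Gaussian data with a fixed planted solution and $m\ge Cn$, we have shown that with high probability it has no spurious stationary point at all. The damped Gauss–Newton method then converges globally and superlinearly, without monotonicity or strict complementarity, for every product of second-order cones.

Three questions remain open. We have not found the smallest admissible ratio $m/n$. We have not shown that one draw of $A$ and $B$ works for all complementary pairs simultaneously. Finally, Lemma 3.3 relies on the rank-two formula (7), and we do not know whether it extends to semidefinite cones.

## References

1. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press, Oxford (2013)
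2. Cai, J.-F., Huang, M., Li, D., Wang, Y.: The global landscape of phase retrieval I: perturbed amplitude models. Ann. Appl. Math. 37, 437–512 (2021)
3. Candès, E.J., Li, X., Soltanolkotabi, M.: Phase retrieval via Wirtinger flow: theory and algorithms. IEEE Trans. Inf. Theory 61, 1985–2007 (2015)
4. Chen, J.-S., Sun, D., Sun, J.: The $SC^1$ property of the squared norm of the SOC Fischer–Burmeister function. Oper. Res. Lett. 36, 385–392 (2008)
5. Chen, J.-S., Tseng, P.: An unconstrained smooth minimization reformulation of the second-order cone complementarity problem. Math. Program. 104, 293–327 (2005)
6. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317–366. North-Holland, Amsterdam (2001)
7. Fukushima, M., Luo, Z.-Q., Tseng, P.: Smoothing functions for second-order-cone complementarity problems. SIAM J. Optim. 12, 436–460 (2002)
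8. Gao, B., Sun, X., Wang, Y., Xu, Z.: Perturbed amplitude flow for phase retrieval. IEEE Trans. Signal Process. 68, 5427–5440 (2020)
9. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, Oxford (1994). (General reference for the Jordan-algebraic facts in Section 2.)
10. Mei, S., Bai, Y., Montanari, A.: The landscape of empirical risk for nonconvex losses. Ann. Stat. 46, 2747–2774 (2018)
11. Pan, S., Chen, J.-S.: A damped Gauss–Newton method for the second-order cone complementarity problem. Appl. Math. Optim. 59, 293–318 (2009)
12. Qi, L., Sun, J.: A nonsmooth version of Newton's method. Math. Program. 58, 353–367 (1993)
13. Sun, D., Sun, J.: Strong semismoothness of the Fischer–Burmeister SDC and SOC complementarity functions. Math. Program. 103, 575–581 (2005)
14. Sun, J., Qu, Q., Wright, J.: A geometric analysis of phase retrieval. Found. Comput. Math. 18, 1131–1198 (2018)
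15. Sun, D., Womersley, R.S.: A new unconstrained differentiable merit function for box constrained variational inequality problems and a damped Gauss–Newton method. SIAM J. Optim. 9, 388–413 (1999)
16. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
17. Ye, J.J., Zhou, J.: Verifiable sufficient conditions for the error bound property of second-order cone complementarity problems. Math. Program. 171, 361–395 (2018)
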